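# PRIVACY NOISE ALLOWS LONG STEPS UNDER RANDOM ALLOCATION: THE TIGHT STALENESS FACTOR OF CLEAN ERROR RESIDUAL FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private federated learning often saves bandwidth by sending a random fraction $p$ of each update. Clean Error Residual Feedback (CERF) gives the dropped coordinates a second chance and schedules each client once per cycle of $K$ rounds. Its existing convergence bound has a compression floor and a staleness term of order $K^2$. That bound also assumes inactive clipping and independent sampling across rounds. In this paper, we prove a bound without either term, for the actual schedule, with active clipping, and for every effective step $\gamma\le 1/(4L)$. Staleness multiplies the optimization error by $\min\{1/p,\,1+p\gamma LK\}$, and we show that this factor is tight. It becomes a constant if the residual is halved or the sampling is independent. Our main tool is that privacy noise hides which clients have already been used. With noise multiplier $\sigma\ge1$, the normalized squared bias of random allocation is therefore $O(p/(K\sigma^2))$ at any step size. Even without compression, this avoids the factor $K$ that existing nonconvex analyses of sampling without replacement lose in the step size or the variance. A privacy bound that scales with $p$ then gives a leading privacy error independent of both $p$ and $K$.

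## 1 INTRODUCTION

In federated learning (FL), clients train a common model by uploading updates computed on their own data. Client-level differential privacy (DP) is obtained by clipping these updates and adding noise (McMahan et al., 2018). Sparsification shortens the uploads, and error feedback stores the omitted coordinates for later use (Stich et al., 2018).

CERF (Anonymous, 2026) combines these tools with random allocation, under which each client picks one round in every cycle. Let $\gamma$ be the local learning rate times the number of local steps, and let $\gamma G$ be the clipping threshold. Theorem 2 of that paper bounds the average squared gradient norm by the usual FedAvg and noise terms, plus at least

$$2\gamma L^2K^2(1-p)G^2+16(1-p)^2G^2 .$$

The second term is serious. With one local step and inactive clipping we always have $\|\nabla f\|^2\le4G^2$, so the bound says nothing when $p\le1/2$.

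That theorem also replaces random allocation by independent sampling. Under the actual schedule, the current model depends on which clients have been used, so the remaining clients form a biased sample. The standard remedy takes steps of order $1/(LK)$, which makes a whole cycle worth only one gradient step. We control the bias through the privacy noise instead. Our contributions are:

- We prove convergence under random allocation with a step size independent of $K$, with active clipping, and with no dissimilarity assumption (Theorem 2). We also remove both terms above in the original sampling model (Theorem 4).
- We determine the effect of staleness on the optimization error up to an absolute constant (Theorem 3).
- We multiply the noise variance required by Theorem 1 of (Anonymous, 2026) by $\min\{1/2,2p\}$ (Theorem 1). This yields the privacy error of uncompressed DP-SGD at every sparsification rate (Corollary 1).

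## 2 RELATED WORK

Error feedback with an accumulated residual recovers the rate of uncompressed training (Stich et al., 2018). In (Li & Li, 2023), stale residuals are shown to worsen its convergence bound under partial participation. In (Wu et al., 2018), the residual is damped by a constant factor. We borrow this device for the overwritten residual of CERF.

In (Mishchenko et al., 2020; Nguyen et al., 2021), nonconvex random reshuffling with $K$ steps per epoch is analyzed for steps $O(1/(LK))$. A recent survey lists their rate as the best known (Emmanouilidis, 2026). In (Koloskova et al., 2024), steps $O(1/L)$ are allowed, but the variance term grows by a factor of up to $K$. We use their idea of windows whose length is set by the step size. In (Liu, 2026), both losses are removed for convex components. Table 1 compares these results with ours.

Treating the bias of sampling without replacement as a generalization gap goes back to (Shamir, 2016). Privacy and mutual information are known to control such gaps (Dwork et al., 2015; Xu & Raginsky, 2017; Steinke & Zakynthinou, 2020). In (Feldman & Shenfeld, 2025), posterior participation probabilities and a multinomial moment expansion give privacy bounds for random allocation. We use both, and apply the first to optimization.

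In (Hu et al., 2021), sparsification reduces the required noise under a bound on every gradient coordinate. In (Chen et al., 2024), it does so through secret masks drawn independently for each client. CERF has one public mask and clips only in $\ell_2$ norm, after a feedback step that depends on the mask.

Table 1: Convergence guarantees. The first three rows have no compression and need no added noise.

| | Sampling | Objective | Step | Cost of $K$ | Compression floor |
|---|---|---|---|---|---|
| (Mishchenko et al., 2020) | reshuffling | nonconvex | $O(1/(LK))$ | optimization error $\times K$ | n/a |
| (Koloskova et al., 2024) | permutations | nonconvex | $O(1/L)$ | variance $\times$ up to $K$ | n/a |
| (Liu, 2026) | reshuffling | convex | $O(1/L)$ | none | n/a |
| (Anonymous, 2026) | independent | nonconvex | $O(1/(L\beta^2))$ | $\gamma L^2K^2(1-p)G^2$ | $(1-p)^2G^2$ |
| Theorem 4 | independent | nonconvex | $1/(4L)$ | none | none |
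| Theorem 2 | random allocation | nonconvex | $1/(4L)$ | $S$ and $\chi$ below | none |

## 3 SYSTEM MODEL AND PROBLEM FORMULATION

### 3.1 SYSTEM MODEL

There are $n$ clients, and the objective $f=\frac1n\sum_if_i$ on $\mathbb R^d$ has infimum $f^*>-\infty$. The number of rounds $T$ is a multiple of $K$, and cycle $j\ge0$ consists of rounds $jK,\dots,(j+1)K-1$. Let $\mathcal W^t$ be the set of clients in round $t$, and let $r=n/K$.

Under *random allocation*, each client independently picks one uniform round in each cycle. This is our default. Under *independent sampling*, each $\mathcal W^t$ is a fresh uniform subset of size $r$.

Each round has a fresh uniform mask $m^t\in\{0,1\}^d$ with exactly $pd$ ones. Client $i$ takes $\tau$ local SGD steps from $\theta^t$ with learning rate $\eta$, and $h_i^t$ denotes the average of its $\tau$ stochastic gradients. Put $\gamma=\eta\tau$ and $G=C/\gamma$, where $C$ is the clipping threshold. Each residual $w_i$ starts at zero. A selected client computes

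$$y_i^t=c_i^t\,(h_i^t+m^t\odot w_i),\qquad c_i^t=\min\Big\{1,\frac{G}{\|h_i^t+m^t\odot w_i\|}\Big\},\qquad w_i\leftarrow\lambda(1-m^t)\odot y_i^t. \tag{1}$$

The model is then updated by

$$\theta^{t+1}=\theta^t-\gamma U^t,\qquad U^t=\frac1r\,m^t\odot\Big(\sum_{i\in\mathcal W^t}y_i^t+z^t\Big),\qquad z^t\sim\mathcal N(0,G^2\sigma^2I_d). \tag{2}$$

Here $\lambda\in[0,1]$. **The case $\lambda=1$ is CERF**, with updates and residuals divided by $-\gamma$. The case $p=1$ is DP-FedAvg. We always have $\|w_i\|\le\lambda G$. As in both proofs of (Anonymous, 2026), the aggregate noise has a fixed variance.

For the analysis we define $h_i^t$, $c_i^t$ and $y_i^t$ for unselected clients too. We use the residual held at the start of the cycle under random allocation, and the current residual under independent sampling. The clipping error is

$$b^2=\frac1T\sum_{t<T}\mathbb E\Big(\frac1n\sum_io_i^t\Big)^2,\qquad o_i^t=\max_m\big(1-c_i^t(m)\big)\big(\|h_i^t\|+\|w_i\|\big), \tag{3}$$

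where the maximum is over masks. Note that $o_i^t\le(\|h_i^t\|+\|w_i\|-G)_+$. We have $b=0$ if clipping almost surely never binds. This is the case when all stochastic gradients have norm at most $G/2$, since then $\|w_i\|\le G/2$ too.

### 3.2 THREAT MODEL

The adversary sees every mask and every aggregate $U^t$. It does not see the allocation, which amplification by sampling needs to keep hidden. Two datasets are adjacent if one is obtained from the other by replacing one client's loss and stochastic gradients by zero.

## 4 PROPOSED APPROACH

### 4.1 OVERWRITTEN RESIDUALS

The masks do not depend on the data, so discarding a coordinate shortens the expected step without turning it. Ignoring clipping, drift and sampling error, the expected update is

$$-p\gamma\big(\nabla f(\theta^t)+\lambda(1-p)\times\text{mean gradient of the previous cycle}\big).$$

The fresh gradient outweighs the stale one, which gives stability for every $K$. This is the classical mechanism behind delay-independent stability. The two parts can still nearly cancel if the gradient reverses at each cycle boundary. We bound the cost of such a reversal by smoothness, and a Huber loss shows that reversals do occur.

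### 4.2 RANDOM ALLOCATION

Given that a client has not yet participated in the cycle, the transcript has exactly the law it would have without that client. Privacy makes this law close to the true one. By Bayes' rule, the transcript then says little about who remains, however far the model has moved.

## 5 THEORETICAL ANALYSIS

We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$. We also set

$$\rho=\min\{1,(1+\lambda)^2p\},\qquad \Delta=f(\theta^0)-f^*,\qquad A=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2 .$$

### 5.1 PRIVACY GUARANTEE

**Theorem 1** (Privacy). *Let $K\ge5$, $\sigma\ge4$, $0<\epsilon\le2\log(1/\delta)$ and $\alpha=1+2\log(1/\delta)/\epsilon$. Suppose that*

$$\alpha\le\frac{\sigma^2}{2}\log\Big(1+\frac K{\alpha-1}\Big). \tag{4}$$

*Then (1)–(2) is $(\epsilon,\delta)$-DP for arbitrary losses if*

$$\sigma^2\ge\frac{2\rho\,T(\epsilon+2\log(1/\delta))}{K^2\epsilon^2}. \tag{5}$$

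*Conversely, $(\epsilon,\delta)$-DP for arbitrary losses requires $\sigma^2\ge pT\sigma_*^2/(4K^2)$, where $\sigma_*$ is the least noise multiplier of an $(\epsilon,\delta)$-DP Gaussian mechanism.*

Appendix B contains the proof.

**Remark 1.** Theorem 1 of (Anonymous, 2026) has $4$ in place of $2\rho$, and its proof assumes a condition that implies (4). Our proof does not approximate random allocation by Poisson sampling. Since $\sigma_*^2\sim2\log(1/\delta)/\epsilon^2$ as $\delta\to0$, the threshold (5) is tight up to a constant for small $\delta$.

### 5.2 SAMPLING ERROR UNDER PRIVACY NOISE

Let $\mathcal F_t$ contain all randomness of completed cycles, together with the masks, mini-batch seeds and aggregates of the earlier rounds of the current cycle. It omits the current allocation. Let $\mathcal F_t^+$ also contain the mask and all clients' seeds of round $t$. Define

$$\chi=\frac{\rho\,(e^{7/\sigma^2}-1)}{K},\qquad\text{so that}\quad\chi\lesssim\frac{p}{K\sigma^2}\quad\text{for }\sigma\ge1. \tag{6}$$

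**Lemma 1** (Sampling error). *Let $\sigma>0$. Let $x_{i,t}$ be $\mathcal F_t^+$-measurable vectors of norm at most one in a Euclidean space, and put $\mathcal E_t=\frac1r\sum_{i\in\mathcal W^t}x_{i,t}-\frac1n\sum_ix_{i,t}$. For every step size, round and cycle,*

$$\mathbb E\big\|\mathbb E[\mathcal E_t\mid\mathcal F_t^+]\big\|^2\le\chi,\qquad \mathbb E\|\mathcal E_t\|^2\lesssim\chi+\frac1r,\qquad \mathbb E\Big\|\frac1K\sum_{t\in\text{cycle}}\mathcal E_t\Big\|^2\lesssim\chi+\frac1n. \tag{7}$$

Appendix C contains the proof.

### 5.3 CONVERGENCE ANALYSIS

**Assumption 1** (Smoothness). *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2** (Stochastic gradients). *Mini-batch seeds are independent. The stochastic gradients of client $i$ are unbiased, with variance at most $\zeta_i^2$. Put $\bar\zeta^2=\frac1n\sum_i\zeta_i^2$.*

**Theorem 2** (Convergence under random allocation). *Let Assumptions 1–2 hold, with $\sigma>0$ and $\gamma\le1/(4L)$. Define*

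$$\begin{gathered}S=\min\Big\{\frac1{1-\lambda^2(1-p)},\ 1+p\gamma LK\Big\},\qquad V=\frac{G^2}r+\frac{\bar\zeta^2}{n\tau}+\frac{dG^2\sigma^2}{r^2},\\ B=G^2\chi+b^2+\mathbf 1_{\{\tau>1\}}\,\gamma^2L^2\Big(G^2+\frac{\bar\zeta^2}\tau\Big).\end{gathered} \tag{8}$$

*Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2\ \lesssim\ S\Big(\frac{\Delta}{p\gamma T}+\gamma LV\Big)+S^2B. \tag{9}$$

For CERF, $S=\min\{1/p,\,1+p\gamma LK\}$. We have $S\le2$ if $p\ge1/2$, or $\lambda\le1/2$, or $\gamma\le1/(pLK)$.

**Theorem 3** (The staleness factor is tight). *Fix $L,\Delta>0$, $\lambda$, $K$, a rational $p$, a step $\gamma\le1/(4L)$ and $T\ge\max\{SK,1/(p\gamma L)\}$. There is a sequence of instances with identical convex clients, exact gradients, $\tau=1$ and inactive clipping, along which $V\to0$, $B\to0$ and*

$$\liminf A\ge\frac{S\Delta}{60\,p\gamma T}.$$

The next theorem treats the sampling model of (Anonymous, 2026). Only its second part uses that paper's dissimilarity assumption.

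**Assumption 3** (Dissimilarity). *For some $\beta\ge1$, $\varkappa\ge0$ and all $\theta$, $\frac1n\sum_i\|\nabla f_i(\theta)\|^2\le\beta^2\|\nabla f(\theta)\|^2+\varkappa^2$.*

**Theorem 4** (Convergence under independent sampling). *Under independent sampling, Assumptions 1–2 and $\gamma\le1/(4L)$, the bound (9) holds with $S=1$ and $\chi=0$, for every $\sigma\ge0$. Suppose also that Assumption 3 holds, clipping is inactive, and $\gamma L\beta^2$ is below a suitable absolute constant. Then*

$$A\lesssim\frac\Delta{p\gamma T}+\gamma L\Big(\frac1r+\gamma L\Big)\Big(\varkappa^2+\frac{\bar\zeta^2}\tau\Big)+\frac{LdC^2\sigma^2K^2}{\gamma n^2}. \tag{10}$$

Appendix D contains the proofs.

**Remark 2.** For $p\ge1/2$, the right side of (10) is at most a constant times the bound of (Anonymous, 2026) with its staleness and discarded-residual terms deleted. Its leading variance term also gains a factor $1/r$. For $p<1/2$, where the earlier bound is vacuous with one local step, (10) still applies.

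**Remark 3.** Random allocation was introduced into CERF to limit staleness, but in the worst case it increases the optimization error. At the best step $\gamma\le1/(4L)$, the first term of (9) for CERF has order

$$\frac{L\Delta}T\min\Big\{\frac1{p^2},\ \frac1p+K\Big\}.$$

Under independent sampling it has order $L\Delta/(pT)$. Taking $\lambda=1/2$ restores this order and keeps exactly one participation per cycle.

## 6 ACCURACY AND COMMUNICATION TRADE-OFF

We now fix the privacy level and put $\mu=\epsilon/\sqrt{\epsilon+2\log(1/\delta)}$.

**Corollary 1.** *Let Assumptions 1–2 hold with $\tau=1$ and all stochastic gradients bounded by $G/2$, and set $C=\gamma G$. Let $K\ge5$, $\epsilon\le2\log(1/\delta)$ and $pT\ge4\epsilon K(K+\alpha)$. With $\sigma^2=2\rho T/(K^2\mu^2)$, the method is $(\epsilon,\delta)$-DP. If $\lambda^2(1-p)\le1/2$, a suitable step gives*

$$A\lesssim\frac{G\sqrt{L\Delta d}}{n\mu}+G\sqrt{\frac{L\Delta}{prT}}+\frac{L\Delta}{pT}+\frac{G^2\mu^2K}T. \tag{11}$$

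*For all other $\lambda$ and $p$, the same holds with the extra term $L\Delta K/T$.*

The first term is the usual privacy error of uncompressed DP-SGD, and the others vanish as $T$ grows. A client uploads $pdT/K$ numbers in total. The second and third terms depend on $p$ and $T$ only through $pT$, so sparsification leaves them unchanged at equal uplink cost.

The case $p=1$ is DP-SGD with random allocation. There (11) is the independent-sampling rate plus $G^2\mu^2K/T$, whereas a step limit of $1/(LK)$ costs $L\Delta K/T$. This is a gain whenever $G^2\mu^2\ll L\Delta$.

For example, take $G^2=L\Delta=1$, $d=n^{1/2}$, $\epsilon=n^{-1/4}$, $\delta=n^{-1.1}$ and $K=n^{3/8}$. Up to logarithms, (11) reaches its first term after $n^{1/8}$ cycles. A bound containing $L\Delta K/T$ needs $n^{1/2}$ cycles.

## 7 LIMITATIONS

Theorems 1 and 2 need a noise variance that does not reveal $|\mathcal W^t|$. Privacy with observable counts is studied in (Feldman et al., 2026). We prove tightness for the coefficient of $\Delta$ and for the noise calibration, but not for the other terms of (9). When the noise is small, $\chi$ is large and short-step analyses are preferable. The clipping error $b$ depends on the trajectory. Our results concern the method (1)–(2), and variance-reduced private methods attain a better exponent in $\sqrt d/(n\mu)$ (Arora et al., 2023). We have not optimized constants or run experiments.

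## 8 CONCLUSION

Overwriting the residual creates no compression floor. The cost of its staleness in the optimization error is the factor $S$, which is tight and which damping reduces to a constant. Privacy noise also keeps random allocation nearly unbiased, so long steps remain available on nonconvex objectives. Whether the bias $\chi$ can be lowered for smooth losses remains open.

## A NOTATION

For a random sequence we write $\|x\|_T^2=\frac1T\sum_{t<T}\mathbb E\|x_t\|^2$ and $\langle x,y\rangle_T=\frac1T\sum_{t<T}\mathbb E\langle x_t,y_t\rangle$. A sequence indexed by cycles is taken to be constant on each cycle. Symbols introduced inside an appendix are local to it.

## B PRIVACY ANALYSIS

### B.1 SUPPORTING LEMMAS

**Lemma 2** (Masked update). *Fix $h$ and $w$ with $\|w\|\le\lambda G$, and let $y(m)=c(m)(h+m\odot w)$ as in (1). Then $\|\mathbb E[m\odot y]\|\le2pG$ and $\mathbb E\|m\odot y\|^2\le\rho G^2$.*

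*Proof.* For every mask, $c(m)(h+w)=y(m)+c(m)(1-m)\odot w$ has norm at most $(1+\lambda)G$. So the vector $v=\max_mc(m)\,|h+w|$ satisfies $\|v\|\le(1+\lambda)G$, and $|m\odot y(m)|\le m\odot v$ in every coordinate. Take expectations, and also use $\|y\|\le G$. □

Fix a cycle $j$ and a client $i$. Condition on $\mathcal F_{jK}$ and on the rounds of the other clients in this cycle. The *view* consists of the masks, seeds and aggregates. Let $P$ be its true law, and let $Q$ be its law when client $i$ is omitted from (2).

In round $t=jK+s$, the other clients' contributions are functions of the view. Subtract them from $rU^t$ and divide by $G\sigma$ to obtain $Z_s$. Under $Q$, this is a fresh standard Gaussian vector on the kept coordinates. Put

$$v_s=\frac{m^t\odot y_i^t}{G\sigma},\qquad\omega_s=\|v_s\|^2,\qquad Y_s=e^{\langle v_s,Z_s\rangle-\omega_s/2}.$$

If client $i$ picks round $jK+s$, the view has density $Y_s$ with respect to $Q$. Hence the likelihood ratio $dP/dQ$ of the first $s$ rounds is $\Lambda_s=1+\frac1K\sum_{u<s}(Y_u-1)$. By Lemma 2,

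$$\sigma^2\omega_s\le1,\qquad\mathbb E[\sigma^2\omega_s\mid\text{earlier rounds}]\le\rho. \tag{12}$$

**Lemma 3** (Likelihood ratio moments).

*(a) For all $\sigma>0$ and $0\le s\le K$, $\mathbb E_Q\Lambda_s^{-1}\le1+s\chi/K$.*

*(b) If $K\ge5$, $\sigma\ge4$, $\alpha\ge2$ and (4) holds, then $\mathbb E_Q\Lambda_K^\alpha$ and $\mathbb E_Q\Lambda_K^{1-\alpha}$ are at most $\exp\big(\rho\alpha(\alpha-1)/(K\sigma^2)\big)$.*

*Proof.* All expectations are under $Q$.

*Negative moments.* Let $Y(\omega)=e^{\sqrt\omega Z-\omega/2}$, with $Z$ an independent standard normal variable. For $a\ge1$, $s<K$ and fixed $\Lambda_s\ge1/K$, put $g_a(\omega)=\mathbb E_Z(\Lambda_s+(Y(\omega)-1)/K)^{-a}$. Itô's formula for geometric Brownian motion gives

$$0\le g_a'(\omega)=\frac{a(a+1)}{2K^2}\,\mathbb E_Z\Big[Y(\omega)^2\Big(\Lambda_s+\frac{Y(\omega)-1}K\Big)^{-a-2}\Big]\le\frac{a(a+1)}{2K^2}\,e^\omega g_{a+2}(\omega).$$

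The last step uses that an increasing and a decreasing function of $Z$ are negatively correlated.

Put $x=a(a+1)(e^{1/\sigma^2}-1)/(2K^2)$. Since $g_{a+2}$ is nondecreasing and $e^\omega$ is convex, integration gives $g_a(\omega)\le g_a(0)+\sigma^2\omega\,x\,g_{a+2}(\sigma^{-2})$ for $\omega\le\sigma^{-2}$. With $\tilde\Lambda=\Lambda_s+(Y(\sigma^{-2})-1)/K$, this and (12) yield

$$\mathbb E\Lambda_{s+1}^{-a}\le\mathbb E\Lambda_s^{-a}+\rho x\,\mathbb E\tilde\Lambda^{-a-2},\qquad\mathbb E\tilde\Lambda^{-a}\le\mathbb E\Lambda_s^{-a}+x\,\mathbb E\tilde\Lambda^{-a-2}. \tag{13}$$

The function $\psi(a)=\log\mathbb E\tilde\Lambda^{-a}$ is convex, and it is nonnegative because $\mathbb E\tilde\Lambda=1$. The variable $\tilde\Lambda$ is the average of $K$ conditionally lognormal terms, some of which equal one. Bounding it below by their geometric mean and conditioning successively gives $\psi(a)\le(a^2/K+a)/(2\sigma^2)$.

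For (a), take $a=1$. Since $\psi(3)\le6/\sigma^2$, each increment in the first inequality of (13) is at most $\rho(e^{7/\sigma^2}-1)/K^2=\chi/K$.

For (b), take $a=\alpha-1$. Condition (4) gives $a(a+1)\le\sigma^2K/2$, so $a/(K\sigma^2)\le1/(4\sqrt{10})$. Also $\sigma^2(e^{1/\sigma^2}-1)\le1.032$, so $x\le0.052$. By convexity,

$$\psi(a+2)-\psi(a)\le\frac{\psi(3a)}a\le\frac{9a/K+3}{2\sigma^2}\le0.45 .$$

The second inequality of (13) now gives

$$\mathbb E\tilde\Lambda^{-a-2}\le\frac{e^{0.45}}{1-0.052\,e^{0.45}}\,\mathbb E\Lambda_s^{-a}\le1.71\,\mathbb E\Lambda_s^{-a}.$$

The first then gives $\mathbb E\Lambda_{s+1}^{-a}\le\big(1+\rho a(a+1)/(K^2\sigma^2)\big)\mathbb E\Lambda_s^{-a}$. Iterate $K$ times.

*Positive moments.* Let $l$ be an integer with $2\le l\le\alpha+1$. Let $(N_s)$ be an independent multinomial vector with $l$ trials and $K$ equally likely cells, so that $\mathbb E\Lambda_K^l=\mathbb E\prod_sY_s^{N_s}$. By (12) and convexity in $\omega_s$, the conditional mean of $Y_s^N$ is at most

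$$\phi(N)=1+\rho\big(e^{N(N-1)/(2\sigma^2)}-1\big).$$

Multinomial counts are negatively associated, so $\mathbb E\prod_s\phi(N_s)\le\prod_s\mathbb E\phi(N_s)$ for every nonnegative nondecreasing $\phi$ (Joag-Dev & Proschan, 1983).

Let $N'\sim\mathrm{Bin}(l-2,1/K)$. Using $e^y-1\le ye^y$ and $(N'+2)(N'+1)/2\le1+N'(l+1)/2$, we get

$$\mathbb E\phi(N_s)-1\le\frac{\rho\,l(l-1)}{2K^2\sigma^2}\,e^{1/\sigma^2}\,\mathbb Ee^{N'(l+1)/(2\sigma^2)}.$$

Since $l+1\le2\alpha$, condition (4) gives $e^{(l+1)/(2\sigma^2)}-1\le K/(2(\alpha-1))$. The last expectation is therefore at most $e^{1/2}$, and

$$\log\mathbb E\Lambda_K^l\le e^{9/16}\,\frac{\rho\,l(l-1)}{2K\sigma^2}.$$

Finally, use log-convexity of moments between $\lfloor\alpha\rfloor$ and $\lfloor\alpha\rfloor+1$. The chord of $l(l-1)$ exceeds $\alpha(\alpha-1)$ by at most $1/4\le\alpha(\alpha-1)/8$, and $\frac98e^{9/16}<2$. □

### B.2 PROOF OF THEOREM 1

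*Proof.* Let the datasets differ in client $i$. Give the adversary the seeds and the other clients' allocations as well. Its view of earlier cycles then determines the model and all residuals except $w_i$.

Conditionally on that view, the likelihood ratio of the next cycle is a mixture of the ratios $\Lambda_K$ over values of $w_i$ with $\|w_i\|\le\lambda G$. The reference law $Q$ does not depend on $w_i$. Both $x^\alpha$ and $x^{1-\alpha}$ are convex, so Lemma 3(b) holds for the mixture.

Multiplying over the $T/K$ cycles bounds the Rényi divergence of order $\alpha$, in both directions, by $\rho T\alpha/(K^2\sigma^2)$. By (5) this is at most $\epsilon/2$. Conversion to $(\epsilon,\delta)$-DP adds $\log(1/\delta)/(\alpha-1)=\epsilon/2$ (Mironov, 2017).

For the converse, let $e=d^{-1/2}(1,\dots,1)$. Give client $i$ the constant gradient $Ge$ and all other clients zero loss. Its residual is nonnegative and $c_i^t\ge1/2$, so $\langle e,m^t\odot y_i^t\rangle\ge pG/2$.

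Without this client, the statistic $\sum_t\langle e,rU^t\rangle$ is an $\mathcal N(0,pTG^2\sigma^2)$ variable. With it, the statistic exceeds such a variable by at least $pTG/(2K)$. Threshold tests are optimal for a Gaussian shift, so the Gaussian mechanism with multiplier $2K\sigma/\sqrt{pT}$ must be $(\epsilon,\delta)$-DP. □

## C SAMPLING ERROR UNDER PRIVACY NOISE

We use two standard facts.

- The vector Bernstein inequality (Pinelis, 1994, Theorem 3.4): a sum $\Sigma$ of independent centered Euclidean vectors, each of norm at most one and with total variance at most $N$, satisfies $\Pr(\|\Sigma\|\ge u)\le2e^{-u^2/(2N+2u/3)}$.
- The Donsker–Varadhan inequality: $\mathbb EF(X,Y)\le I(X;Y)+\log\mathbb Ee^{F(X,Y')}$, where $Y'$ is a copy of $Y$ independent of $X$.

*Proof of Lemma 1.* Let $t=jK+s$ and condition on $\mathcal F_{jK}$. Let $\mathcal V$ be the remaining information in $\mathcal F_t^+$. Let $t_i$ be the round of client $i$, and $t_{-i}$ the rounds of the others. The indicators $R_i=\mathbf 1\{t_i\ge t\}$ are independent with mean $q=1-s/K$.

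*Posterior.* Given $t_{-i}$ and any value $t_i\ge t$, the view $\mathcal V$ has law $Q$. Bayes' rule and Lemma 3(a) give

$$\begin{gathered}\Pr(R_i=1\mid\mathcal V,t_{-i})=\frac q{\Lambda_s},\qquad\Pr(t_i=t\mid\mathcal V,t_{-i})=\frac1{K\Lambda_s},\\ \mathbb E_P(\Lambda_s^{-1}-1)^2=\mathbb E_Q\Lambda_s^{-1}-1\le(1-q)\chi.\end{gathered} \tag{14}$$

We have $\|\mathbb E[\mathcal E_t\mid\mathcal V]\|\le\frac1n\sum_i|K\Pr(t_i=t\mid\mathcal V)-1|$, so Jensen's inequality proves the first bound of (7).

The probabilities in (14) are positive, and so is the probability of each mask. This justifies the claim after (3) that inactive clipping gives $b=0$.

*Information.* Let $R=(R_i)$ and $N=nq$. We claim that $I(\mathcal V;R)\le N\chi$. This is trivial for $s=0$. For $s>0$, use the chain rule, independence, and the bound $\mathrm{KL}(\mathrm{Ber}(\pi)\|\mathrm{Ber}(q))\le(\pi-q)^2/(q(1-q))$. With (14) they give

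$$I(\mathcal V;R)=\sum_iI(\mathcal V,R_{<i};R_i)\le\sum_iI(\mathcal V,t_{-i};R_i)\le n\,\frac{q^2(1-q)\chi}{q(1-q)}=N\chi .$$

*Remaining clients.* Put $\Sigma=\sum_i(R_i-q)x_{i,t}$ and $\Phi=\min\{\|\Sigma\|,3N\}^2$. If $R$ is replaced by an independent copy, Bernstein's inequality gives $\Pr(\Phi>8Ny)\le2e^{-2y}$, and hence $\mathbb Ee^{\Phi/(8N)}\le3$. For the true pair, the Donsker–Varadhan inequality therefore gives $\mathbb E\Phi\le8N(N\chi+\log3)$.

Let $M=\sum_iR_i$. If $\|\Sigma\|>3N$, then $\|\Sigma\|\le M+N$ forces $M>2N$, and so $\|\Sigma\|\le3(M-N)$. Thus $\|\Sigma\|^2\le\Phi+9(M-N)^2$ always, and

$$\mathbb E\|\Sigma/N\|^2\le8\chi+\frac{18}{nq}. \tag{15}$$

*Selected clients.* Since $r(K-s)=N$, we can write

$$\mathcal E_t=\frac\Sigma N+\frac1r\sum_i\Big(\mathbf 1\{t_i=t\}-\frac{R_i}{K-s}\Big)x_{i,t}.$$

Given $\mathcal F_t^+$ and all earlier sets $\mathcal W^u$, the remaining clients join round $t$ independently with probability $1/(K-s)$. The second summand is thus a martingale difference for this larger filtration, with second moment at most $1/r$.

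The second bound of (7) follows from (15) and $nq\ge r$. For the third, the cycle average of the martingale differences has second moment at most $1/(rK)=1/n$. For the average of the first summands, apply Minkowski's inequality to (15) and use $\frac1K\sum_{s<K}(1-s/K)^{-1/2}\le2$. □

## D CONVERGENCE ANALYSIS

### D.1 SUPPORTING LEMMA

Write $h_i^t=\nabla f_i(\theta^t)+u_i^t+\xi_i^t$. Here $\xi_i^t$ is the average mini-batch noise of the local steps, and $u_i^t$ is the average drift of the exact local gradients. Bars on $u$, $\xi$, $o$ and $w$ denote averages over all $n$ clients. Given $\mathcal F_t$, the vector $\bar\xi_t$ has mean zero and second moment at most $\bar\zeta^2/(n\tau)$.

**Lemma 4** (Local drift). *If $\gamma L\le1/4$, then $\|\bar u\|_T^2\lesssim B$ and*

$$\mathbb E\big[\|u_i^t\|^2\mid\mathcal F_t\big]^{1/2}\le\tfrac43\gamma L\,\big(\|\nabla f_i(\theta^t)\|+\zeta_i/\sqrt\tau\big). \tag{16}$$

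*Proof.* For $\tau=1$ the drift is zero. Otherwise condition on $\mathcal F_t$ and put $g=\|\nabla f_i(\theta^t)\|+\zeta_i/\sqrt\tau$. Let $J$ be the largest root mean square distance of a local iterate from $\theta^t$. Unrolling the local steps gives $J\le\gamma g+\gamma LJ$. The drift has root mean square at most $LJ$, which proves (16).

By (16), $\|\nabla f_i(\theta^t)\|\le\mathbb E\|h_i^t\|+g/3$, so $g\le\frac32(\mathbb E\|h_i^t\|+\zeta_i/\sqrt\tau)$. Also $c_i^t\|h_i^t\|\le2G$, so $\|h_i^t\|\le2G+o_i^t$. Substitute these into (16) and average over clients by Minkowski's inequality. This gives $\|\bar u\|_T^2\lesssim\gamma^2L^2(G^2+b^2+\bar\zeta^2/\tau)$. □

### D.2 PROOF OF THEOREM 2

*Proof.* Put $a_t=\nabla f(\theta^t)$, with $a_t=a_0$ for $t<0$. Then $A=\|a\|_T^2$, which is finite because each $U^t$ has a finite second moment. Put $\nu=p\gamma L$ and $\kappa=1-\lambda^2(1-p)\ge p$. Let $\bar w_j$ be the mean residual at the start of cycle $j$, and define

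$$v_0=0,\qquad v_{j+1}=\frac\lambda K\sum_{t\in\text{cycle }j}(1-m^t)\odot a_t,\qquad\varphi_j=\bar w_j-v_j,\qquad D=\|a+v\|_T^2 .$$

By Jensen's inequality, $\|v\|_T^2\le(1-\kappa)A$. In particular $D\le4A$.

**Step 1: the residual.** Every client participates exactly once per cycle, so

$$\varphi_{j+1}=\frac\lambda K\sum_{t\in\text{cycle }j}\Big[(1-m^t)\odot\Big(\bar u_t-\frac1n\sum_i(1-c_i^t)h_i^t\Big)+(1-m^t)\odot\bar\xi_t+\mathcal E_t\Big].$$

Here $\mathcal E_t$ is the sampling error of the vectors $(1-m^t)\odot y_i^t$, whose norms are at most $G$. The first summand has norm at most $\|\bar u_t\|+\bar o_t$, and the second is a martingale difference. Since $\varphi_0=0$, Lemmas 1 and 4 give

$$\|\varphi\|_T^2\lesssim B+V/K,\qquad\big\|\mathbb E[\varphi_j\mid\mathcal F_{(j-1)K}]\big\|_T^2\lesssim B. \tag{17}$$

**Step 2: one round.** For $t$ in cycle $j$,

$$U^t=m^t\odot\Big(a_t+v_j+\varphi_j+\bar u_t+\bar\xi_t+\frac{z^t}r\Big)-m^t\odot\frac1n\sum_i(1-c_i^t)(h_i^t+w_i)+\mathcal E_t',$$

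where $\mathcal E'_t$ is the sampling error of the vectors $m^t\odot y_i^t$. The mask is independent of $\mathcal F_t$, the seeds and $\mathcal W^t$, jointly.

In each coordinate, the clipping term is dominated by $m^t$ times a vector that does not depend on $m^t$ and has norm at most $\bar o_t$. Its mean over the mask thus has norm at most $p\bar o_t$, and its second moment is at most $p\bar o_t^2$.

For the conditional mean of $\mathcal E_t'$, apply Lemma 1 to the vectors $\mathbb E_m[m\odot y_i^t(m)]$. By Lemma 2 their norms are at most $2pG$. For its second moment, apply Lemma 1 to the functions $m\mapsto m\odot y_i^t(m)$ in $L^2$ of the mask law. By Lemma 2 their norms are at most $2\sqrt p\,G$.

Altogether, for a sequence $e$ with $\|e\|_T^2\lesssim B$,

$$\mathbb E[U^t\mid\mathcal F_t]=p\,(a_t+v_j+\varphi_j+e_t),\qquad\|U\|_T^2\le2pD+O\big(p(B+V)\big). \tag{18}$$

**Step 3: movement.** Let $\ell\le2K$ be a positive integer with $\nu\ell\le2$. Split each $U^t$ into its conditional mean and a martingale difference. By smoothness, (17) and (18),

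$$\begin{aligned}\|a_t-a_{t-\ell}\|_T^2&\lesssim\nu^2\ell^2(D+B+V/K)+\nu\ell\,\gamma L\,(D+B+V)\\&\lesssim\nu\ell\,(D+B+\gamma LV).\end{aligned} \tag{19}$$

**Step 4: the cross term.** We claim that

$$|\langle a,\varphi\rangle_T|\lesssim\sqrt{A(B+\nu V)}+B+\gamma LV. \tag{20}$$

If $\nu K\ge1$, this follows from (17) and the Cauchy–Schwarz inequality.

If $\nu K<1$, write $a_t=a_{t-2K}+(a_t-a_{t-2K})$. For $t$ in cycle $j\ge1$, the first part is $\mathcal F_{(j-1)K}$-measurable. Its norm is at most $\sqrt A+\|a_t-a_{t-2K}\|_T$. So (17), and (19) with $\ell=2K$, give

$$|\langle a,\varphi\rangle_T|\lesssim\sqrt{AB}+\sqrt{\nu K(A+B+\gamma LV)}\,\sqrt{B+V/K}\lesssim\sqrt{(A+B+\gamma LV)(B+\nu V)}.$$

This implies (20).

**Step 5: descent.** Sum the smoothness inequality for $f(\theta^{t+1})-f(\theta^t)$ over $t$ and divide by $p\gamma T$. We obtain

$$\langle a,a+v+\varphi+e\rangle_T\le\frac\Delta{p\gamma T}+\frac{\gamma L}{2p}\|U\|_T^2 .$$

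Define $M=\Delta/(p\gamma T)+\gamma LV+B+\sqrt{A(B+\nu V)}$. By (18) and (20), $\langle a,a+v\rangle_T\le D/4+O(M)$. On the other hand, $2\langle a,a+v\rangle_T=D+A-\|v\|_T^2\ge D+\kappa A$. Hence

$$D+\kappa A\le2\langle a,a+v\rangle_T\lesssim M. \tag{21}$$

**Step 6: cycle boundaries.** Take $\ell=\min\{K,\lceil1/\nu\rceil\}$, so that $\nu\ell\le2$ and $K/\ell\le1+\nu K$. If $t$ is one of the first $\ell$ rounds of cycle $j\ge1$, then $t-\ell$ lies in cycle $j-1$, and

$$v_j-v_{j-1}=(a_t+v_j)-(a_{t-\ell}+v_{j-1})-(a_t-a_{t-\ell}).$$

Average the squared norms over these $\ell$ rounds, sum over $j$, and use (19). This gives

$$\frac KT\sum_{j=1}^{T/K-1}\mathbb E\|v_j-v_{j-1}\|^2\lesssim(1+\nu K)(D+B+\gamma LV).$$

Let $\hat a_j$ be the average of $a_t$ over cycle $j$, and put $\varrho=\lambda(1-p)$. Then $v_j=\varrho\hat a_{j-1}+e'_j$, where $e'_j$ is the average of $\lambda(p-m^t)\odot a_t$ over cycle $j-1$. Thus $\|e'\|_T^2\le pA$, and

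$$(1+\varrho)v_j=\varrho(\hat a_{j-1}+v_{j-1})+\varrho(v_j-v_{j-1})+e'_j .$$

By Jensen's inequality, the first term on the right has squared norm $\|\cdot\|_T^2$ at most $D$. Since $A\le2D+2\|v\|_T^2$, we conclude that

$$A\lesssim(1+\nu K)(D+pA+B+\gamma LV). \tag{22}$$

**Step 7: conclusion.** By (21), $A\lesssim M/\kappa$. By (21), (22) and $p\le\kappa$, also $A\lesssim(1+\nu K)M$. Therefore $A\lesssim SM$. Young's inequality absorbs the square root in $M$ and gives

$$A\lesssim S\Big(\frac\Delta{p\gamma T}+\gamma LV\Big)+S^2B+S^2\nu V .$$

Finally, $Sp\le1$ implies $S^2\nu V\le S\gamma LV$. □

### D.3 PROOF OF THEOREM 3

*Proof.* Let $F$ be the Huber function with $F(0)=0$ and $F'(x)=\max\{-g,\min\{Lx,g\}\}$. Give every client the loss $F(\langle e,\theta\rangle)$, where $e=d^{-1/2}(1,\dots,1)$. Take $G=2g$, so that clipping is inactive. Let $d\to\infty$ with $pd$ an integer, $\sigma=d$ and $n=d^2$. Then $V\to0$ and $B\to0$.

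Let $x_t=\langle e,\theta^t\rangle$, and let $s$ lie in the cycle before that of $t$. In probability,

$$\frac{|\mathcal W^t|}r\to1,\qquad\frac{|\mathcal W^t\cap\mathcal W^s|}r\to\frac1K,\qquad\frac{\langle m^t,1-m^s\rangle}d\to p(1-p),$$

and the noise vanishes. By induction on $t$, the sequence $x_t$ converges in probability to the solution of

$$x_{t+1}=x_t-p\gamma(a_t+v_j),\qquad a_t=F'(x_t),\qquad v_0=0,\qquad v_j=\lambda(1-p)\hat a_{j-1}.$$

Since $F'$ is bounded and continuous, $A\to\frac1T\sum_ta_t^2$. In each case below, $g$ is chosen so that $F(x_0)=\Delta$.

*Case $\nu K<1$.* Here $S\le2$. Start at $x_0=g/L+2p\gamma Tg$. Each step has length at most $2p\gamma g$, so $a_t=g$ throughout. Since $\nu T\ge1$, we have $\Delta\le\frac52p\gamma Tg^2$. The limit of $A$ is therefore at least $S\Delta/(5p\gamma T)$.

*Case $\nu K\ge1$.* Start at $x_0=g/L+p\gamma Kg$, so that $\Delta\le\frac32p\gamma Kg^2$. Then $\hat a_0=g$ and $x_K=g/L$. From round $K$ on, $a_{t+1}=(1-\nu)a_t-\nu v_j$. This is a convex combination of points of $[-g,g]$, so the iterates stay in the quadratic region.

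Within a cycle $j\ge1$, the quantity $a_t+v_j$ shrinks by the factor $1-\nu$ in each round. Hence $|\hat a_j+v_j|\le2g/(\nu K)$. We also have $1-\lambda(1-p)\le\kappa\le1/S$ and $1/(\nu K)\le2/S$. It follows that

$$|\hat a_j|\ge|\hat a_{j-1}|-5g/S .$$

Thus $|\hat a_j|\ge g/2$ for $0\le j\le S/10$. There are at least $S/10$ such cycles, and they all occur because $T\ge SK$. Therefore $\sum_ta_t^2\ge SKg^2/40\ge S\Delta/(60p\gamma)$. □

### D.4 PROOF OF THEOREM 4

*Proof.* For $K=1$ the two sampling schemes coincide and all sampling errors vanish. The proof of Theorem 2 then applies with $\chi=0$ and $S\le5/4$.

Let $K\ge2$ and $q=1/K$, and set $\chi=0$ in $B$. Let $\mathcal F_t$ contain all randomness before round $t$. In place of Lemma 1, a sampling error now has conditional mean zero and second moment at most $\frac1{nr}\sum_i\mathbb E\|x_{i,t}\|^2$.

Define $(Hx)_t=\sum_{s<t}q(1-q)^{t-1-s}x_s$. Then $\|Hx\|_T\le\|x\|_T$ for every sequence, and $\|Hx\|_T^2\le\frac q{2-q}\|x\|_T^2$ for martingale differences. The mean residual changes by $\frac qr\sum_{i\in\mathcal W^t}(\lambda(1-m^t)\odot y_i^t-w_i)$. Decomposing this as in Step 1 gives

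$$\bar w_{t+1}=(1-q)\bar w_t+q\big(\lambda(1-m^t)\odot a_t+e''_t+\psi_t\big).$$

Here $e''_t$ is $\mathcal F_t$-measurable with $\|e''\|_T^2\lesssim B$, and $\psi$ is a martingale difference sequence with $\|\psi\|_T^2\lesssim B+V$.

Put $v=H(\lambda(1-m)\odot a)$ and $\varphi=He''+H\psi$. Then $\|v\|_T^2\le(1-\kappa)A$ and $\|\varphi\|_T^2\lesssim B+V/K$. So (18) and (19) hold as before, and so does (20) when $\nu K\ge1$.

When $\nu K<1$, put $X_t=\mathbb E\langle a_t,(H\psi)_t\rangle$, with $X_t=0$ for $t\le0$. Conditioning on $\mathcal F_{t-K}$ gives

$$X_t=\mathbb E\langle a_t-a_{t-K},(H\psi)_t\rangle+(1-q)^KX_{t-K}.$$

Since $(1-q)^K\le1/2$, (19) yields

$$\frac1T\sum_t|X_t|\le2\|a_t-a_{t-K}\|_T\,\|H\psi\|_T\lesssim\sqrt{(A+B+\gamma LV)(B+\nu V)}.$$

Together with $|\langle a,He''\rangle_T|\lesssim\sqrt{AB}$, this proves (20). Step 5 then gives $\langle a,a+v\rangle_T\lesssim M$.

To bound this inner product below, square the recursion $(Ha)_{t+1}=(1-q)(Ha)_t+qa_t$ and sum over $t$. Since $(Ha)_0=0$, we get $\langle a,Ha\rangle_T\ge-\frac q{2(1-q)}A\ge-A/2$. Moreover,

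$$v=\lambda(1-p)Ha+H\big(\lambda(p-m)\odot a\big).$$

The last term filters a martingale difference sequence, so its squared norm is at most $\frac q{2-q}p(1-p)A\le A/12$. Hence $\langle a,a+v\rangle_T\ge(\frac12-\frac1{\sqrt{12}})A\ge A/5$. Thus $A\lesssim M$, and Young's inequality gives (9) with $S=1$.

For the second part, let $\Gamma^2=\beta^2A+\varkappa^2+\bar\zeta^2/\tau$. By (16) and Assumption 3, $\|\bar u\|_T^2\lesssim\gamma^2L^2\Gamma^2$ and $\frac1n\sum_i\|h_i\|_T^2\lesssim\Gamma^2$. The residual $w_i^t$ held at round $t$ satisfies $\mathbb E\|w_i^{t+1}\|^2\le(1-q)\mathbb E\|w_i^t\|^2+q\,\mathbb E\|h_i^t\|^2$, so $\|w_i\|_T\le\|h_i\|_T$.

With inactive clipping, the argument above therefore holds with $B=\gamma^2L^2\Gamma^2$ and $V=\Gamma^2/r+dG^2\sigma^2/r^2$. The resulting term $O(\gamma L\beta^2A)$ is absorbed when $\gamma L\beta^2$ is small enough. This proves (10). □

### D.5 PROOF OF COROLLARY 1

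*Proof.* Since $\mu^2=\epsilon/\alpha$ and $\rho\ge p$, the condition on $T$ gives $\sigma^2\ge8\alpha(K+\alpha)/K\ge16$. The inequality $\log(1+y)\ge y/(1+y)$ then gives (4), so Theorem 1 applies.

We have $b=0$ and $p\le\rho\le4p$, so

$$B\lesssim\frac{G^2\mu^2K}T,\qquad V\lesssim\frac{G^2}r+\frac{G^2d\,pT}{n^2\mu^2}.$$

If $\lambda^2(1-p)\le1/2$, then $S\le2$. Taking $\gamma=\min\{1/(4L),\sqrt{\Delta/(pTLV)}\}$ in (9) gives (11). Otherwise, also cap $\gamma$ at $1/(pLK)$. This again makes $S\le2$ and adds at most $O(L\Delta K/T)$. □
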